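# Inference in Chain Graphs via Decomposition without Moralization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chain graph models are usually decomposed along a separation tree or a junction tree of the moral graph. The parents of a chain component must then share a node, so the cost can be exponential even when the skeleton is a tree. We show that moralization can be avoided. Every tree decomposition that covers the edges and tables of a discrete model becomes a separation tree once a latent variable is attached to each separator, with relative error at most $2^{-b}$ at every configuration. For bounded width and bounded state spaces, the construction takes time polynomial in the input length and in $b$, with no condition on the strength of the interactions. Posterior probabilities, likelihoods of incomplete data and Kullback–Leibler divergences can therefore be computed to $b$ bits in polynomial time. The exponent is optimal up to a constant factor. We also give a nearly linear algorithm for sparse graphs with bounded interactions, and show that approximate inference is $\Sigma_2^P$-hard when the width is unrestricted.

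**Keywords:** chain graph; decomposition; moral graph; probabilistic inference; separation tree

## 1. Introduction

A graphical model describes a distribution of many variables through a graph and a collection of small tables; see Lauritzen (1996) and Cowell et al. (1999). Chain graph models (Lauritzen and Wermuth, 1989; Frydenberg, 1990) allow both lines and arrows. They include Markov networks, Bayesian networks, and conditional random fields with a distribution on their inputs.

Computation in these models rests on decomposition. Probabilities are computed on a junction tree of the moral graph (Lauritzen and Spiegelhalter, 1988; Cowell et al., 1999). For structural learning of chain graphs, Ma, Xie and Geng (2008) introduced separation trees, whose separators express conditional independencies but need not be complete. In both settings the cost is exponential in the size of the largest node, which Ma et al. (2008, Section 3.5.3) accordingly try to reduce.

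For chain graphs this reduction meets an obstacle that sparseness does not remove. The normalizing constant of a chain component depends jointly on all its parents, so they must lie in one node. A chain graph whose skeleton is a tree of maximum degree three can have half of its vertices in that node. The obstacle also affects the alternative to hypothesis testing that Ma et al. ask for in their discussion. When data come from several databases with different variables, even evaluating a likelihood requires a sum over the missing parents.

Earlier ways around moralization are special or have limited accuracy. Zhang and Poole (1996) and Savický and Vomlel (2007) factorize particular conditional tables of a single child. Kjærulff (1994) removes weak dependencies, with an error determined by their strength. Nearby problems are #P-hard, including reciprocals of probabilistic circuits (Vergari et al., 2021) and conditional entropies in polytrees with unrestricted state spaces (Krause and Guestrin, 2005). We know of no earlier polynomial bound for inference in chain graph models with arbitrary pairwise tables, even on trees.

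This paper makes three contributions.

- **(a)** We prove that a tree decomposition of the unmoralized model can be turned into a separation tree by adding small latent variables. Inference at bounded width is then polynomial in the input length and in the *number of digits* required.
- **(b)** We show that the exponent is optimal up to a constant factor. This is unconditional for the size of the latent variables, and assumes the exponential time hypothesis for the running time.
- **(c)** For sparse graphs with bounded interactions, we give a nearly linear deterministic algorithm and a randomized algorithm whose cost is singly exponential in the width.

Several ingredients are known. Rounded messages give approximation schemes with cost polynomial in $1/\varepsilon$ (de Campos, 2011; Feng et al., 2024). Geometric series and rejected proposals are used to remove normalizing constants in Monte Carlo methods (Lyne et al., 2015; Rao et al., 2016). Computing integer powers of a partition function through monomials in its messages is the usual replica device. Our construction combines them: rounding supplies a finite-state upper bound on the normalizing constant, and the excess of this bound obeys a local recursion with nonnegative coefficients. Part (c) also uses recombination (Litterer and Lyons, 2012) and divide-and-conquer sequential Monte Carlo (Lindsten et al., 2017).

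Section 2 gives definitions. Section 3 states the results and describes the algorithms. Section 4 analyzes their cost and gives lower bounds, and Section 5 contains a discussion. Proofs are in the Appendices.

## 2. Definitions and Preliminaries

Section 2.1 fixes the model, and Section 2.2 introduces the two kinds of trees that we use.

### 2.1 Graphical Model Terminology

A *chain graph* $\mathcal G$ on a set $V$ of $p$ vertices has lines and arrows, and no cycle that contains an arrow and follows all its arrows forwards. Its *chain components* are the connected components formed by its lines. The *parents* $\mathrm{pa}(\tau)$ of a component $\tau$ are the vertices that send an arrow into it. The *skeleton* is obtained by ignoring directions. The *moral graph* also joins any two parents of a common component.

Each vertex $v$ has a state space $\mathcal X_v$ with $2\le|\mathcal X_v|\le r$, and $\mathcal X_A=\prod_{v\in A}\mathcal X_v$. A *model* gives each component $\tau$ a list of nonnegative rational *tables* $\psi(x_A)$. The *scope* $A$ of such a table meets $\tau$ and lies in $\tau\cup\mathrm{pa}(\tau)$. With $W_\tau$ the product of these tables, the distribution is

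$$
P(x)=\prod_\tau\frac{W_\tau(x_\tau,x_{\mathrm{pa}(\tau)})}{Z_\tau(x)},\qquad
Z_\tau(x)=\sum_{y\in\mathcal X_\tau}W_\tau(y,x_{\mathrm{pa}(\tau)}). \tag{1}
$$

Tables may contain zeros, provided that $Z_\tau(x)>0$ for all $x$. Allowing real entries, every positive distribution that is Markov to $\mathcal G$ has this form, with scopes in which any two vertices are adjacent unless both belong to $\mathrm{pa}(\tau)$ (Frydenberg, 1990).

*Evidence* is an event $E=\{X_v\in E_v\text{ for all }v\}$, where $E_v\subseteq\mathcal X_v$. We write $L$ for the total length of the input, with table entries written as fractions of binary integers.

### 2.2 Decomposition Trees and Latent Separation Trees

**Definition 1.** A *decomposition tree* of a model is a tree $\mathcal T$ with nodes $C_1,\dots,C_n\subseteq V$ such that

1. every vertex, every edge and every scope is contained in a node;
2. the nodes containing any given vertex form a subtree.

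Its *node size* and *dimension* are

$$
m=\max_i|C_i|,\qquad D=\max_i\sum_{\tau:\ \tau\cap C_i\ne\emptyset}|\mathcal X_{\tau\cap C_i}|.
$$

We have $D\le r^m$ and $|\mathcal X_{C_i}|\le2^D$. The definition requires no conditional independence.

For pairwise tables, any tree decomposition of the skeleton is a decomposition tree. For Frydenberg's scopes it suffices to add to each node the parents of its vertices. Thus skeleton treewidth $t$ and at most $k$ parents per vertex give $m\le(t+1)(k+1)$, however many parents a whole component has. For fixed $t$, a decomposition of the skeleton can be found in linear time (Bodlaender, 1996).

We root $\mathcal T$ and, by duplicating nodes, assume that each node has at most two children. This changes neither $m$ nor $D$. The *separator* $S_i$ is the intersection of $C_i$ with its parent, and is empty at the root. Each table is assigned to one node containing its scope. The tree and this assignment are part of the input.

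**Definition 2.** A *latent separation tree* on $\mathcal T$ attaches a finite variable $h_e$ to each edge $e$ and a nonnegative table $q_i$ to each node. The table $q_i$ depends on $x_{C_i}$ and on the variables of the edges incident to $i$. The function represented is

$$Q(x)=\sum_h\prod_i q_i.$$

Add the incident latent variables to each node. The resulting tree is a separation tree, in the sense of Ma et al. (2008, Definition 2), for the Markov network with these tables. In particular, ordinary sum-product propagation sums $Q$ over any evidence, or samples in proportion to $Q$ on it, in time polynomial in the size of the tables.

**Example 1.** Consider the chain graph with lines $z_1-z_2-\cdots-z_N$ and arrows $a_i\to z_i$, with binary variables and a table on each edge. It is a linear conditional random field with independent inputs.

Any two inputs are the parents of a complex $a_i\to z_i-\cdots-z_j\leftarrow a_j$, so they share a node in every separation tree (Ma et al., 2008, Proposition 4). By the Helly property of subtrees, one node contains all $N$ inputs. Junction tree propagation therefore uses a table with at least $2^N$ entries to find the posterior of one input given the outputs.

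In contrast, the path $\{a_1,z_1\},\{z_1,z_2\},\{a_2,z_2\},\dots$ is a decomposition tree with $m=2$ and $D=4$.

## 3. Inference in Chain Graphs

We state the results first and then describe the two algorithms behind them.

### 3.1 Theoretical Results

**Theorem 3.** *Given a model, a decomposition tree $\mathcal T$ of dimension $D$ and an integer $b\ge1$, one can construct in deterministic time $(L+b)^{O(D)}$ a latent separation tree on $\mathcal T$ such that*

$$(1-2^{-b})P(x)\le Q(x)\le P(x)\qquad\text{for every }x\in\mathcal X_V.$$

The error is relative and pointwise. One construction therefore serves all later queries, however improbable the evidence.

**Corollary 4.** *In time $(L+b)^{O(D)}$ one can do each of the following, where $P(E)>0$ is assumed whenever we condition on $E$.*

1. *Compute $P(E)$, and $P(E'\mid E)$ for further evidence $E'$, with relative error at most $2^{-b}$.*
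2. *Draw an exact sample from $P(\cdot\mid E)$. Here the bound is on expected time.*
3. *Compute $\mathbb E_P[\ln P'(X)\mid E]$ with additive error at most $2^{-b}$. Here $P'$ is a second model, positive wherever $P$ is, for which $\mathcal T$ is also a decomposition tree of dimension at most $D$.*

The two models in part 3 may have different chain graphs. This gives entropies, Kullback–Leibler divergences and the expected log-likelihood of a candidate structure. Part 1 gives the likelihood of a collection of databases with arbitrary patterns of missing variables.

**Example 1. (Continued)** The posterior of an input given any set of outputs can be computed to $b$ bits in time polynomial in $L$ and $b$.

The construction also has a consequence for the two classical families.

**Theorem 5.** *Let a Markov network or a Bayesian network be given by rational tables and a junction tree of node size $m$. For arbitrary $A\subseteq V$, the entropy $H(X_A)$ can be computed with additive error $2^{-b}$ in time $(L+b)^{O(r^m)}$. The same holds for the conditional mutual information between arbitrary sets of variables.*

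This covers the entropy of the observed sequence of an inhomogeneous hidden Markov model with bounded state spaces. It also shows that the hardness of conditional entropy on polytrees disappears when the state spaces and parent sets are bounded. Pollicott (2010) obtained rapid convergence for a related limit, the Lyapunov exponent of independent, identically distributed positive matrices. We assume neither positivity nor stationarity.

For positive tables, define the *strength* of the model on $\mathcal T$ by

$$\lambda=\max_i\sum_{\psi:\ \text{scope meets }C_i}\ln\frac{\max\psi}{\min\psi}.$$

If each vertex lies in at most $\Delta$ scopes and each ratio is at most $e^\beta$, then $\lambda\le m\Delta\beta$.

**Theorem 6.** *For positive tables, $P(E)$ can be computed*

1. *deterministically, with relative error $2^{-b}$, in time $L\,(\lambda+b+\log L)^{O(D)}$;*
2. *with relative error $\varepsilon\in(0,1)$ and success probability at least $3/4$, in expected time $(r^me^\lambda L/\varepsilon)^{O(1)}$.*

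Fix $r$, $\Delta$ and $\beta$. The first bound is then nearly linear at bounded width. The second is polynomial up to width $O(\log p)$, as junction tree propagation is for Markov networks. Neither requires $\beta$ to be small.

### 3.2 Construction of Latent Separation Trees

The numerators in (1) are already local. Our task is to represent $1/Z_\tau$ for each component $\tau$.

Fix $\tau$. Since it is connected, the nodes meeting it form a subtree $\mathcal T_\tau$. An edge belongs to this subtree exactly when its separator meets $\tau$. Put $Y_i=\mathcal X_{\tau\cap S_i}$, which is a single point at the top node of $\mathcal T_\tau$.

For fixed $x$, the sum defining $Z_\tau(x)$ is computed by *messages* $\mu_i\in\mathbb R_{\ge0}^{Y_i}$. If $i$ has children $j,l$ in $\mathcal T_\tau$, then $\mu_i=\Phi_i(\mu_j,\mu_l)$, where

$$
\Phi_i(\mu_j,\mu_l)(y_{\tau\cap S_i})=
\sum_{y_{(\tau\cap C_i)\setminus S_i}}\mu_j(y_{\tau\cap S_j})\,\mu_l(y_{\tau\cap S_l})\prod_\psi\psi(y_{A\cap\tau},x_{A\setminus\tau}). \tag{2}
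$$

The product runs over the tables of $\tau$ assigned to $i$. The map $\Phi_i$ is bilinear, has nonnegative coefficients and depends on $x$ only through $x_{C_i}$. The top message is $Z_\tau(x)$.

As $x$ varies, a message can take exponentially many values. We therefore bound it from above on a grid. The grid consists of $0$ and the numbers $s2^t$ with integers $s,t$ and $2n\le s<4n$. Let $\mathrm{up}(\cdot)$ round each coordinate upwards to the grid. Let $\mathbb G$ consist of $0$ and the grid points in $[2^{-L},2^{2L+1}]$. Define the *envelope* and the *excess* by

$$u_i=\mathrm{up}\big(\Phi_i(u_j,u_l)\big),\qquad \delta_i=u_i-\mu_i.$$

An absent child is replaced throughout by the constants $\mu=u=1$ and $\delta=0$. Bilinearity gives

$$
\begin{aligned}
\mu_i&=\Phi_i(\mu_j,\mu_l),\\
\delta_i&=\big[u_i-\Phi_i(u_j,u_l)\big]+\Phi_i(\delta_j,u_l)+\Phi_i(\mu_j,\delta_l).
\end{aligned}\tag{3}
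$$

Write $g_i=(\mu_i,\delta_i)$. For a vector $\alpha$ of $2|Y_i|$ nonnegative integers, let $g_i^\alpha$ be the corresponding monomial and $|\alpha|$ its degree. In (3), regard the envelopes as numbers and the coordinates of $g_j,g_l$ as independent indeterminates. Each $g_i^\alpha$ then becomes a polynomial in $g_j,g_l$.

The latent variable above node $i$ is a pair $h_i=(u_i,\alpha_i)$, with $u_i\in\mathbb G^{Y_i}$ and $|\alpha_i|\le K$ for a cutoff $K$. Its table is

$$
q_{i,\tau}(x_{C_i},h_i,h_j,h_l)=
\mathbf 1\{u_i=\mathrm{up}(\Phi_i(u_j,u_l))\}\cdot
\big(\text{coefficient of }g_j^{\alpha_j}g_l^{\alpha_l}\text{ in }g_i^{\alpha_i}\big). \tag{4}
$$

Absent children have no latent variable.

> **Algorithm 1. Construction of a Latent Separation Tree.**
>
> **Input:** A model, a decomposition tree $\mathcal T$ and an integer $b$.
> **Output:** A latent separation tree on $\mathcal T$.
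>
> 1. Set $K=b+\lceil\log_2p\rceil$.
> 2. For each component $\tau$ and each node $i$ of $\mathcal T_\tau$, compute the table (4).
> 3. At the top node of each $\mathcal T_\tau$, retain only the states $h_i=(U,(0,k))$ with $U>0$. Weight each by $U^{-k-1}$ and sum out $h_i$.
> 4. Attach to each edge the tuple of latent variables of the components that meet its separator.
> 5. At each node, multiply the tables $q_{i,\tau}$ and the original tables assigned to it.

**Remarks on Algorithm 1**

1. The grid does not depend on $b$. It determines $Z_\tau$ only within a factor of two, and all further accuracy comes from the monomials.
2. If $\mathrm{pa}(\tau)$ already lies in one node, one can tabulate $1/Z_\tau$ there and omit its latent variables. For Markov networks, and for Bayesian networks with full conditional tables, this gives the usual junction tree.
3. A logistic belief network has singleton components and pairwise tables. Hence $D\le rm$ on a tree decomposition of its skeleton, even when the in-degree is unbounded.
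4. The input convention matters. Log-linear parameters of polynomial magnitude can be converted to tables at the required precision. Exponentially large parameters cannot, and with them the expectation of one logistic regression is #P-hard (Van den Broeck et al., 2022).

### 3.3 Propagation in Sparse Graphs

When the tables are positive and the evidence is known in advance, we can propagate a short list of messages instead.

Let $O_i$ be the set of components meeting $S_i$. A *particle* at node $i$ is a pair $(s,M)$, where $s\in\mathcal X_{S_i}$ and $M=(M_\tau)_{\tau\in O_i}$. Each $M_\tau$ is a positive vector indexed by $\mathcal X_{\tau\cap S_i}$. A *list* is a finite collection of particles with nonnegative weights.

> **Algorithm 2. Propagation of Lists.**
>
> **Input:** A model with positive tables, a decomposition tree, evidence $E$, and a parameter $K$ or $N$.
> **Output:** An estimate of $P(E)$, namely the total weight at the root.
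>
> Visit the nodes $i$ from the leaves upwards.
>
> 1. **Merge.** Take each $x_{C_i}$ consistent with $E$, and each choice of one particle per child that agrees with $x_{C_i}$. Compute $M_\tau$ by (2) for every $\tau$ meeting $C_i$. Create the particle $(x_{S_i},(M_\tau)_{\tau\in O_i})$. Its weight is the product of the children's weights and the tables assigned to $i$, divided by the scalars $M_\tau$ with $\tau\notin O_i$.
> 2. **Normalize.** For each particle and each $\tau\in O_i$, divide both $M_\tau$ and the weight by $\max M_\tau$.
> 3. **Compress**, by one of two rules.
>    - *Deterministic rule.* Group the particles by $s$ and by the intervals $(2^{t-1},2^t]$ containing the coordinates of $M$. Replace each group by at most $(K+1)^D$ of its members, reweighted to preserve the weighted sum of every monomial of degree at most $K$ in each coordinate.
>    - *Randomized rule.* For each $s$, draw $N$ particles independently in proportion to their weights. Give each a fraction $1/N$ of the total weight for $s$.

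The deterministic rule is possible by Carathéodory's theorem for cones. Appendix B proves correctness and treats finite precision.

## 4. Computational Complexity Analysis

We first bound the cost of Algorithm 1, then show that the bound is optimal, and finally compare with the two classical families.

### 4.1 Cost of the Construction

Put $D_{i,\tau}=|\mathcal X_{\tau\cap C_i}|$. We have $|\mathbb G|=O(nL)=O(L^2)$. At node $i$, each of the at most three latent variables of $\tau$ has at most

$$|\mathbb G|^{D_{i,\tau}}(K+1)^{2D_{i,\tau}}$$

states. An entry of (4) is found by multiplying at most $K$ polynomials in at most $4D_{i,\tau}$ indeterminates. The product has at most $(K+1)^{4D_{i,\tau}}$ coefficients, each of length polynomial in $L$, $K$ and $D$.

Since $\sum_\tau D_{i,\tau}\le D$ and $|\mathcal X_{C_i}|\le2^D$, all tables are computed exactly in $(L+b)^{O(D)}$ bit operations. A junction tree of the moral graph has a table with at least $\max_\tau2^{|\mathrm{pa}(\tau)|}$ entries.

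### 4.2 Lower Bounds

By sparsification (Impagliazzo et al., 2001), the exponential time hypothesis is equivalent to the existence of $\sigma>0$ such that 3-SAT with $J$ clauses cannot be solved in time $2^{\sigma J}\mathrm{poly}(J)$.

**Theorem 7.** *Fix $r\ge2$ and $t\ge1$ with $r^t\ge3$. Consider models whose scopes are complete in the skeleton, given with decomposition trees having $m=t+1$ and $D=r^t+2$.*

1. *For infinitely many such inputs, every latent separation tree on the given tree with $P/2\le Q\le P$ has a latent variable with $\Omega(L^{D/16})$ states.*
2. *Under the exponential time hypothesis there is $c>0$, independent of $r$ and $t$, such that no deterministic algorithm approximates $P(E)$ within a factor of two in time $O(L^{cD})$.*

The next result shows that two other features of Theorem 3 are necessary.

**Proposition 8.** *The following hold for models with pairwise tables, at most three states per variable and a star as skeleton.*

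1. *Exact equality $Q=P$ can require $2^{(p-1)/2}$ latent states on a decomposition tree with $m=2$.*
2. *Finding a most probable configuration given evidence is NP-hard.*

The tables in part 2 are rational, so polynomially many digits suffice to identify an optimal configuration. Thus summation is easier than maximization in these models, unless P = NP. In particular, a rounding argument that treats sums and maxima alike cannot give Corollary 4.

### 4.3 Comparison with Bayesian and Markov Networks

In a Bayesian or Markov network of any width, the probability of evidence can be approximated within any fixed factor greater than one in randomized polynomial time with an NP oracle (Stockmeyer, 1985; Jerrum et al., 1986). Chain graphs are harder.

**Proposition 9.** *For binary chain graph models of unrestricted width, approximating a single-variable marginal within a factor of two is $\Sigma_2^P$-hard. Unless the polynomial hierarchy collapses, no polynomial-time algorithm converts every model into a Bayesian or Markov network, with latent variables allowed, whose marginal is pointwise within a factor of two of $P$.*

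## 5. Discussion

A chain graph can be decomposed along separators that express no conditional independence. At bounded width, the dependence left across such a separator is carried, to $b$ bits of accuracy, by a latent variable with polynomially many states. Polynomial-time inference therefore does not require a moral graph of small width.

The results are worst-case bounds, and the algorithms have not been tested numerically. The tables of Algorithm 1 are large, so Algorithm 2 is the more likely basis for an implementation. For structural learning, our results compute the score of a candidate graph from incomplete data. They do not solve the search over graphs.

Two further questions remain. We can compute any polynomial number of digits of $P(E)$, but we do not know the complexity of comparing it exactly with a rational number. It would also be useful to have an analogue of Theorem 3 for continuous non-Gaussian components.

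## Appendix A. Proofs of Theoretical Results

We begin with three lemmas about one component. Write $Z(x)$ and $U(x)$ for the top message and the top envelope. The lemmas use only that the messages arise from a sum of products of nonnegative tables, as in (2).

**Lemma 10.** *For every $x$ and $i$, we have $\mu_i(x)\le u_i(x)\le2\mu_i(x)$ coordinatewise, and $u_i(x)\in\mathbb G^{Y_i}$.*

**Proof.** Rounding multiplies each coordinate by a factor in $[1,1+1/(2n)]$. Let $n_i$ be the number of nodes in the subtree rooted at $i$. Since $\Phi_i$ is bilinear with nonnegative coefficients, induction gives

$$\mu_i\le u_i\le(1+1/(2n))^{n_i}\mu_i\le2\mu_i.$$

A coordinate of $\mu_i$ is a sum of at most $|\mathcal X_V|\le2^L$ products of entries from distinct tables. Each nonzero product lies in $[2^{-L},2^L]$. Hence every nonzero coordinate of $u_i$ lies in $[2^{-L},2^{2L+1}]$. ∎

**Lemma 11.** *The tables (4) are nonnegative. Fix $x$ and $h_i=(u,\alpha)$. Multiply the tables (4) in the subtree rooted at $i$, and sum over all latent variables other than $h_i$. The result is*

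$$\mathbf 1\{u=u_i(x)\}\,g_i(x)^\alpha.$$

**Proof.** When the indicator in (4) equals one, the bracket in (3) is nonnegative. All coefficients in (3) are then nonnegative, and so are those of any product of its coordinates.

For the second claim we use induction. By the claim for the children, only the envelopes $u_j(x)$ and $u_l(x)$ contribute. The indicator in (4) becomes $\mathbf 1\{u=u_i(x)\}$, and it multiplies

$$
\sum_{|\alpha_j|,|\alpha_l|\le K}
\big(\text{coefficient of }g_j^{\alpha_j}g_l^{\alpha_l}\text{ in }g_i^\alpha\big)\,
g_j(x)^{\alpha_j}g_l(x)^{\alpha_l}.
$$

Each coordinate in (3) has degree at most one in $g_j$ and at most one in $g_l$. Thus $g_i^\alpha$ has degree at most $|\alpha|\le K$ in each of them, and the sum omits no term. By (3), it equals $g_i(x)^\alpha$. Absent children contribute constants, so the argument includes the leaves. ∎

**Lemma 12.** *Suppose $Z(x)>0$, and abbreviate $Z=Z(x)$ and $U=U(x)$. Weighting the top state $(U',(0,k))$ by $\gamma(U',k)$, discarding the other top states and summing all latent variables gives*

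$$\sum_{k=0}^K\gamma(U,k)(U-Z)^k.$$

1. *For $\gamma(U,k)=U^{-k-1}$, this lies between $(1-2^{-K-1})/Z$ and $1/Z$.*
2. *For $\gamma(U,0)=\ln U$ and $\gamma(U,k)=-1/(kU^k)$ when $k\ge1$, it differs from $\ln Z$ by at most $2^{-K}$.*

**Proof.** The formula is Lemma 11 at the top node. By Lemma 10, $\rho=1-Z/U$ lies in $[0,1/2]$. The first choice gives

$$U^{-1}\sum_{k=0}^K\rho^k=(1-\rho^{K+1})/Z.$$

The second truncates the series $\ln Z=\ln U-\sum_{k\ge1}\rho^k/k$, whose tail is at most $2^{-K}$. ∎

**Proof of Theorem 3.** All tables in Algorithm 1 are nonnegative. For fixed $x$, different components have disjoint sets of latent variables, so the sum defining $Q(x)$ factorizes over components. There are at most $p$ of them. Lemma 12(1) and (1) give

$$P(x)\ge Q(x)\ge(1-2^{-K-1})^pP(x)\ge(1-2^{-b})P(x).$$

The running time was bounded in Section 4.1. ∎

**Proof of Corollary 4.** For part 1, sum $Q$ over $E$ and over $E\cap E'$, using $b+2$ in Theorem 3.

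For part 2, take $b=1$ and sample $x\in E$ in proportion to $Q(x)$. Both $P(x)$ and $Q(x)$ can be evaluated exactly by propagation. Accept $x$ with probability $P(x)/(2Q(x))$, which lies in $[1/2,1]$. The accepted configuration has law $P(\cdot\mid E)$.

For part 3, on the support of $P$ we have

$$\ln P'=\sum_{\psi'}\ln\psi'-\sum_\tau\ln Z'_\tau.$$

There are $O(L)$ terms, each of magnitude $O(L)$. Apply Lemma 12(2) to each $Z'_\tau$ with $K=b+O(\log L)$, and round all logarithms in the tables to rational numbers within $2^{-K}$. This gives a function $f$ within $2^{-b-1}$ of $\ln P'$ on the support.

Each term of $f$ is represented by tables on $\mathcal T$, possibly with negative entries. Multiplying these by the tables of $Q$ and propagating computes $\sum_{x\in E}Q(x)f(x)$ exactly, in time $(L+b)^{O(D)}$. Construct $Q$ with $b'=b+O(\log L)$ bits. Its normalized restriction to $E$ is within $2^{-b'}$ of $P(\cdot\mid E)$ in total variation. As $|f|=O(L^2)$ on the support, a sufficiently large constant in $b'$ gives the result. ∎

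**Proof of Theorem 5.** Write $P(x)=Z_0^{-1}\prod_\psi\psi(x)$, where $Z_0$ is computed exactly by propagation. Put

$$Z(x)=\sum_{y\in\mathcal X_{V\setminus A}}\prod_\psi\psi(x_A,y).$$

Then $H(X_A)=\ln Z_0-\mathbb E[\ln Z(X)]$. The function $Z$ is computed by (2) on the whole junction tree, with $V\setminus A$ in place of $\tau$ and with all tables included. Its messages have at most $r^m$ coordinates.

Apply Lemma 12(2), giving weight zero to $U=0$. By Lemma 10, that state occurs only where $Z(x)=0$, and there $P(x)=0$. Multiplying by the tables of $P$ and propagating gives the expectation to the required accuracy, at the cost found in Section 4.1. Conditional mutual information is a signed sum of four such entropies. ∎

**Proof of Theorem 7.** Put $k=\lfloor(r^t-1)/2\rfloor$, so that $k\ge D/8$. Let $f_1,\dots,f_k$ be affine functions of $w\in\{0,1\}^\nu$ with integer coefficients, and put $B=2^{\nu+3}(2k+1)$.

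Take $\nu$ independent uniform bits $w_i$ and a complete component $\tau$ on $t$ vertices with $r$ states each. Every bit is a parent of every vertex of $\tau$. Label $2k+1$ joint states of $\tau$ by $0$ and $(j,\pm)$, for $1\le j\le k$. Give them weights $1$ and $B^{\pm f_j(w)}$, respectively, and give any remaining state weight zero.

Since the $f_j$ are affine, these weights are a product of a table on $\tau$ and tables on the sets $\tau\cup\{w_i\}$. These sets, arranged in a path, form a decomposition tree with the stated $m$ and $D$. Moreover,

$$
P(X_\tau=0\mid w)\ \begin{cases}=1/(2k+1)&\text{if }f_j(w)=0\text{ for all }j,\\ \le1/B&\text{otherwise.}\end{cases}\tag{5}
$$

*Part 1.* Take $\nu=2kN$, $w=(w',w'')$ and $f_j=\sum_{l=1}^N(w'_{jl}-w''_{jl})$. Place the nodes of $w'$ before those of $w''$ in the path. For fixed $r,t$ we have $L=O(N^2)$.

For each $a\in\{0,\dots,N\}^k$, choose one bit array whose row sums are $a$. Restrict $w'$ and $w''$ to these arrays and fix $X_\tau=0$. If the middle edge has $H$ latent states, this restriction of $Q$ is a sum of $H$ nonnegative matrices of rank at most one. By (5), its diagonal entries are at least $2^{-\nu}/(4k+2)$, and its other entries are at most $2^{-\nu}/B$.

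For each diagonal entry, choose a summand that supplies at least a fraction $1/H$ of it. If $H<(N+1)^k$, two indices $a\ne a'$ choose the same summand $R$. The identity $R_{aa}R_{a'a'}=R_{aa'}R_{a'a}$ then gives

$$H\ge B/(4k+2)=2^{\nu+2}>(N+1)^k,$$

a contradiction. Hence $H\ge(N+1)^k=\Omega(L^{k/2})=\Omega(L^{D/16})$.

*Part 2.* Take a 3-CNF formula with $J$ clauses. For each clause add two bits, and require these bits and the three literals to sum to $3$. The equations have a solution exactly when the formula is satisfiable, and they use $\nu=O(J)$ bits.

Divide the equations into $k$ groups of size at most $\lceil J/k\rceil$. Each left side lies in $\{0,\dots,5\}$. Reading the left sides in a group as digits in base six turns that group into one equivalent equation $f_j(w)=0$, with coefficients $O(6^{J/k})$. The model has length $L\le\mathrm{poly}(J)\,6^{J/k}$.

By (5), $P(X_\tau=0)\ge8/B$ if the formula is satisfiable, and $P(X_\tau=0)\le1/B$ otherwise. A factor-two approximation in time $O(L^{cD})$ thus solves 3-SAT in time $\mathrm{poly}(J)\,6^{8cJ}$. This contradicts the hypothesis if $6^{8c}<2^\sigma$. ∎

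**Proof of Proposition 8.** Let independent uniform bits $w_i$ be the parents of one vertex $z$, and use the path with nodes $\{w_i,z\}$.

For part 1, take $2N$ parents, $z\in\{0,1\}$ and tables $\ell_i^{w_iz}$, where the $\ell_i$ are distinct primes. Let $\xi$ and $\eta$ be the products of $\ell_i^{w_i}$ over the first and second halves. Each takes $2^N$ distinct positive values, and

$$P(w,z=0)=\frac{2^{-2N}}{1+\xi\eta}=\frac{2^{-2N}\xi^{-1}}{\xi^{-1}+\eta}.$$

This is a Cauchy matrix with rescaled rows, so it has rank $2^N$. The number of latent states on the middle edge is at least this rank.

For part 2 we use SUBSET PRODUCT, which is NP-complete (Garey and Johnson, 1979, problem SP14). It asks whether some subset of given positive integers $\ell_1,\dots,\ell_N$ has product $B$. Take $z\in\{0,1,2\}$ and tables $\ell_i^{w_iz}$ and $B^{-z}$. With $\zeta=B^{-1}\prod_i\ell_i^{w_i}$,

$$P(w,z=1)=2^{-N}\frac{\zeta}{1+\zeta+\zeta^2}\le\frac{2^{-N}}3,$$

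with equality exactly when $\zeta=1$. A most probable configuration given $z=1$ therefore decides the instance. ∎

**Proof of Proposition 9.** Given a 3-CNF formula $\varphi(w,y)$ with $w,y\in\{0,1\}^N$, it is $\Sigma_2^P$-complete to decide whether some $w$ makes it unsatisfiable (Stockmeyer, 1976).

Let the bits of $w$ be independent and uniform. Make each a parent of every vertex of a complete component consisting of $y$ and one further bit $z$. Use the table $B^z$, where $B=2^{2N+3}$. For each clause, use the indicator that $z=0$ or the clause is satisfied. If $s(w)$ counts the satisfying assignments $y$, then

$$P(z=0\mid w)=\frac{2^N}{2^N+Bs(w)}.$$

Thus $P(z=0)\ge2^{-N}$ for a positive instance, and $P(z=0)\le2^{-N}/8$ for a negative one. This proves hardness.

A conversion as in the statement would leave a gap of a factor of two between these cases. Approximate counting would then give $\Sigma_2^P\subseteq\mathrm{BPP}^{\mathrm{NP}}$, which collapses the hierarchy. ∎

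## Appendix B. Proof for Correctness of Algorithm 2

Without normalization and compression, the merge step enumerates the configurations consistent with $E$. It multiplies by every table once, and divides by each $Z_\tau$ at the top node of $\mathcal T_\tau$. The total weight at the root is then $P(E)$.

A *test function* at node $i$ is a finite nonnegative combination of functions

$$(s,M)\longmapsto\frac{\mathbf 1\{s=s_0\}}{\prod_{\tau\in O_i}\langle M_\tau,c_\tau\rangle},$$

where each vector $c_\tau$ is nonnegative and nonzero. For a list $\pi$, let $\pi(F)$ be the weighted sum of $F$. Normalization leaves every $\pi(F)$ unchanged. At the root, the constant $1$ is a test function.

**Lemma 13.** *Let $F$ be a test function at node $i$, and let $j$ be a child of $i$. Fix the list of the other child, if there is one. There is a test function $F'$ at $j$ such that, for every list $\pi_j$, the weighted sum of $F$ over the merged list equals $\pi_j(F')$.*

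**Proof.** Fix one term of $F$, a configuration $x_{C_i}$ and a particle of the other child. Let $\tau\in O_j$. If $\tau\in O_i$, its vector at $j$ enters only through $1/\langle M_\tau,c_\tau\rangle$ at node $i$. Otherwise it enters only through the division by the scalar $M_\tau$ in the merge step.

By (2), the denominator is in both cases a linear form in that vector with nonnegative coefficients. The form is nonzero because the tables and the other child's vectors are positive. The contribution is therefore a test function at $j$. Summing over the choices proves the claim. ∎

**Lemma 14.** *At each node $i$ there are numbers $\lambda_\tau\ge0$ with $\sum_{\tau\in O_i}\lambda_\tau\le\lambda$ such that every normalized exact message of $\tau$ has its coordinates in $[e^{-\lambda_\tau},1]$.*

**Proof.** Let $\lambda_\tau$ be the sum of $\ln(\max\psi/\min\psi)$ over the tables of $\tau$ whose scope meets $\tau\cap S_i$. In the sum defining the message, changing $y_{\tau\cap S_i}$ affects only these tables. It therefore changes each summand by a factor of at most $e^{\lambda_\tau}$. Each table belongs to one component, which gives the bound on the sum. ∎

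**Proof of Theorem 6(1).** Consider one group in the deterministic rule. Let $u_\tau$ be the vector of upper endpoints of its intervals. For each member of the group,

$$\rho=\frac{\langle u_\tau-M_\tau,c_\tau\rangle}{\langle u_\tau,c_\tau\rangle}\in[0,1/2],\qquad
\frac{\sum_{k=0}^K\rho^k}{\langle u_\tau,c_\tau\rangle}=\frac{1-\rho^{K+1}}{\langle M_\tau,c_\tau\rangle}.$$

Multiply over the at most $m$ components in $O_i$. It follows that on the group every test function $F$ has a polynomial approximation between $(1-m2^{-K})F$ and $F$, of degree at most $K$ in each coordinate. Compression preserves the weighted sum of this polynomial. It therefore changes $\pi(F)$ by a factor $1\pm O(m2^{-K})$, simultaneously for all $F$.

By Lemma 13, applied to each child in turn, these factors multiply over the nodes. Taking $K=b+O(\log L)$ makes the total relative error at most $2^{-b-1}$.

To control the lengths of numbers, store table entries, message coordinates and weights in floating point with $K$ significant bits. Use the same precision when multiplying the tables at a node. All these numbers are positive, so there is no cancellation, and rounding changes the answer by a factor $1\pm L^{O(1)}2^{-K}$. Up to scaling, every vector in a list also stays within such a factor of an exact message. For a sufficiently large constant in $K$, Lemma 14 places its normalized coordinates in $[e^{-\lambda}/2,1]$.

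Before compressing a group of $J$ particles, discard those whose weight is less than $2^{-K-m}/J$ times the largest weight. A test function varies by a factor of at most $2^m$ on the group, so this costs relative error at most $2^{-K}$. After a common rescaling, the remaining numbers have length polynomial in $\lambda$, $K$, $D$ and $\log J$. Carathéodory's reduction amounts to finding a basic nonnegative solution of the moment equations, which takes polynomial time in exact arithmetic. Round the new weights afterwards. Increasing the constant in $K$ keeps the total error below $2^{-b}$.

A compressed list has at most $2^D\,O(\lambda+1)^D(K+1)^D$ particles. Each node therefore costs $(\lambda+K)^{O(D)}$, and so does incorporating each table once it has been read. The total time is $L(\lambda+b+\log L)^{O(D)}$. ∎

**Proof of Theorem 6(2).** No rounding is used here, so all vectors are normalized exact messages. By Lemma 14, a test function $F$ varies by a factor of at most $e^\lambda$ among particles with the same $s$. For one draw from these particles, $\mathbb E F^2\le e^\lambda(\mathbb EF)^2$. The draws are independent, so compression of a list $\pi$ to $\pi'$ satisfies

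$$\mathbb E[\pi'(F)\mid\pi]=\pi(F),\qquad
\mathbb E[\pi'(F)^2\mid\pi]\le(1+e^\lambda/N)\,\pi(F)^2. \tag{6}$$

Let $\pi_i$ be the list obtained without any compression, and $\hat\pi_i$ the computed list. Let $n_i$ count the nodes in the subtree rooted at $i$. We claim that for every test function $F$,

$$\mathbb E\,\hat\pi_i(F)=\pi_i(F),\qquad
\mathbb E\,\hat\pi_i(F)^2\le(1+e^\lambda/N)^{n_i}\pi_i(F)^2.$$

The lists of two children $j,l$ are independent. Condition on $\hat\pi_l$, and use Lemma 13 and the claim for $j$ to replace $\hat\pi_j$ by $\pi_j$. With $\pi_j$ fixed, do the same for $l$. Applying (6) completes the induction. Nodes with fewer children are handled in the same way.

Take $N=\lceil8ne^\lambda/\varepsilon^2\rceil$. The estimate at the root is unbiased, and its variance is at most

$$(e^{\varepsilon^2/8}-1)P(E)^2\le\varepsilon^2P(E)^2/4.$$

Chebyshev's inequality gives the stated accuracy.

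Each merge considers at most $r^mN^2$ combinations. Normalized exact messages have length polynomial in $L$. If the weights at each node are kept over a common denominator, their lengths grow only additively over the nodes. The expected running time is therefore $(r^me^\lambda L/\varepsilon)^{O(1)}$. ∎
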